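# Transient-compensated Two-point Methods for Model-free Feedback Optimization: Exact Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free feedback optimizer must infer a steady-state gradient from costs measured while the plant is still moving. The two-point method of Mehrnoosh and Bianchin converges at the rate $\mathcal O(p/T)$, for $p$ inputs and $T$ time steps, but only down to an error floor set by an assumed uniform bound on the transient. We remove both the assumption and the floor for smooth, exponentially stable plants. Our controller learns the transient from occasional long probes and subtracts it from the measurements. For a nonconvex $L$-smooth cost with initial gap $\Delta$, it reaches mean squared gradient $\epsilon$ in $\mathcal O(pHL\Delta/\epsilon)$ plant steps, where the settling time $H$ does not depend on $\epsilon$. We prove a matching lower bound for all controllers, already on linear plants. We also give a variant that needs no stepsize tuning, and show that for plants of low order the input dimension and the time constant add instead of multiplying.

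## I. Introduction

Feedback optimization seeks the input that minimizes the steady-state cost of a running plant [5]. Without a model, gradients must be estimated from measured costs, and each measurement contains the transient of earlier inputs. Mehrnoosh and Bianchin [1] adapted the two-point method of Nesterov and Spokoiny [4] to this setting. They assume that the squared distance between the output and its steady-state value never exceeds a constant $\mu$. With optimized parameters, their main theorem bounds the mean squared gradient over $T$ steps by
$$\mathcal O\big(pL\Delta/T+p^2LM_\Phi\sqrt\mu\big),\tag{1}$$
where $M_\Phi$ is a Lipschitz constant of the cost. The second term does not vanish with time. They leave open the relaxation of this assumption and the use of adaptive stepsizes.

Holding each input longer lowers the floor. For accuracy $\epsilon$, however, the hold must grow like $\log(1/\epsilon)$, and the rate $\mathcal O(\epsilon^{-1})$ is lost. We show that on smooth plants neither the floor nor the logarithm is necessary. To first order, the transient is linear in the past input increments. The coefficients at long lags are expensive to measure, but they change little with the operating point, so they rarely need to be measured again.

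*Related works.* He et al. [2] analyzed a one-point controller, with a bound that also has a persistent term due to the dynamics. Robert and Bianchin [3] use direct search and allow time-varying costs. For a fixed cost, their guarantee has a floor of order $pLM_\Phi\sqrt\mu$ on the scale of (1). Waiting for the plant to settle is the basis of sampled-data extremum seeking [6], [7]. For static functions in high dimension, Xia and Yuan [8] show that $\Omega(pL\Delta/\epsilon)$ evaluations are necessary.

Estimating steady-state gradients from an identified dynamic model goes back to Bamberger and Isermann [9] and Garcia and Morari [10], and our controller for low-order plants is of their type. Prediction from step-response coefficients comes from dynamic matrix control [11]. We also borrow randomly refreshed tables from variance reduction [12], random truncation levels from [13], and the AdaGrad-norm stepsize [14].

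*Contributions.* First, we give a two-point controller whose squared gradients have a finite expected sum over all plant steps, and a variant that needs no stepsize tuning. Second, we prove that the resulting rate is optimal jointly in $p$, $H$, $L$, $\Delta$ and $T$. Third, we improve the rate further when the plant has low order. Our hypotheses and those of [1] are not nested: we drop the bound $\mu$ and the Lipschitz continuity of the steady-state cost, and we require the plant and cost to have Lipschitz derivatives.

*Organization.* Section II sets up the problem. Section III states the method and the results, which are proved in Section IV. Section V lists open questions, and the Appendix derives the expansion of the transient.

## II. Problem Formulation

As in [1], the plant is
$$x_{t+1}=f(x_t,u_t,d),\qquad y_t=z(x_t,d),\tag{2}$$
with state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^p$. The disturbance $d$ is constant and unknown, and we omit it from the notation.

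**Assumption 1 (*Stability*).** Each input $u$ has a unique equilibrium $x_{\rm ss}(u)$. The map $x_{\rm ss}$ is $M_x$-Lipschitz and $z$ is $M_z$-Lipschitz. There are $\beta\ge1$ and $\tau\in(0,1]$ such that, under every constant input $u$ and from every initial state,
$$\|x_t-x_{\rm ss}(u)\|\le\beta e^{-\tau t}\|x_0-x_{\rm ss}(u)\|.$$

This is Assumption 1 of [1], since $\tau$ can always be decreased. Given a cost $\Phi(u,y)$, put $h(u)=z(x_{\rm ss}(u))$ and $\tilde\Phi(u)=\Phi(u,h(u))$. Let $w_1$ be an initial guess for the input.

**Assumption 2 (*Cost*).** The gradient of $\tilde\Phi$ is $L$-Lipschitz, $\tilde\Phi(w_1)-\inf\tilde\Phi\le\Delta$, and $\Phi$ is $M_\Phi$-Lipschitz in $y$.

**Assumption 3 (*Smoothness*).** The maps $f$ and $c(u,x)=\Phi(u,z(x))$ are differentiable, with globally Lipschitz Jacobians.

Assumption 3 replaces the requirement of [1] that $\|y_{t+1}-h(u_t)\|^2\le\mu$ for every input. That requirement fails for every linear plant whose one-step gain differs from its steady-state gain.

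**Problem 1.** Choose each $u_t$ from the past measurements $\Phi(u_s,y_{s+1})$, $s<t$, and an independent random seed, so that
$$\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}E\|\nabla\tilde\Phi(u_t)\|^2$$
tends to zero as fast as possible.

This is the criterion of [1], applied to every plant step, including those spent probing or waiting.

To see the difficulty, take $x_{t+1}=e^{-\tau}x_t+(1-e^{-\tau})u_t$, $y=x$, and $\Phi=u^2/2+y$. From equilibrium, a probe of size $\delta$ held for $H$ steps gives the difference quotient $\tilde\Phi'(u)+\delta/2-e^{-\tau H}$. The last term does not shrink with $\delta$.

We group time into *samples* of $H\ge1$ steps. In sample $m\ge1$ the input is a constant $\bar u_m$, and $J_m=\Phi(\bar u_m,y_{mH})$ is the last cost measured. Put $\bar u_0=w_1$ and $D_m=\bar u_m-\bar u_{m-1}$. At sample $m$, the increment $D_{m+1-k}$ has *lag* $k$.

**Definition 1.** Numbers $K,G,B\ge0$ are *transient constants for $H$* if there are maps $s_k:\mathbb R^p\to\mathbb R^p$, $k\ge1$, such that $s_k$ is $Kk^{-7}$-Lipschitz, $\|s_k(w_1)\|\le Gk^{-7}$, and, for every input sequence and every $m$,
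$$\Big|J_m-\tilde\Phi(\bar u_m)-\sum_{k=1}^m\langle s_k(\bar u_m),D_{m+1-k}\rangle\Big|\le K\sum_{k=1}^m\frac{\|D_{m+1-k}\|^2}{k^7}+\frac B{m^7}.\tag{3}$$
We call $H$ a *settling time* if $(K,G,B)=(L,\sqrt{L\Delta},\Delta)$ are transient constants for $H$.

By the *plant constants* we mean $\beta$, $1/\tau$, $M_x$, $M_z$, $M_\Phi$, the Lipschitz constants in Assumption 3, and $\|x_0-x_{\rm ss}(w_1)\|$.

**Lemma II.1.** *Under Assumptions 1–3 there is $\kappa$, polynomial in the plant constants, with the following property. Every $H$ with $\theta:=\beta e^{-\tau H}<1$ has transient constants*
$$K,G,B\le\kappa H\theta/(1-\theta)^{10}.$$
*In particular, every integer*
$$H\ge\frac2\tau\ln\Big(2\beta+\frac{2^{10}\kappa\beta}{\tau\min\{L,\Delta\}}\Big)\tag{4}$$
*is a settling time.*

The proof is in the Appendix. The target accuracy does not appear in (4).

## III. The Transient-compensated Two-point Method for Feedback Optimization

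The controller stores estimates $\hat s_k\in\mathbb R^p$ of the coefficients in (3), finitely many of which are nonzero. It works with the *compensated cost*
$$\hat J_m=J_m-\sum_{k=1}^m\langle\hat s_k,D_{m+1-k}\rangle.$$
Each round takes two-point differences along the coordinate vectors $e_1,\dots,e_p$. A random depth determines how long the probes last and how many coefficients are refreshed.

> **Algorithm 1: Transient-compensated two-point controller**
>
> **Data:** $w_1$, $H$, and $\eta,\sigma>0$. Set $\ell_0=\sigma$ and $\hat s_k=0$ for all $k$. In round $i=1,2,\dots$:
>
> 1. Set $\sigma_i=\max_{0\le j<i}\ell_j/(i-j)$ and $\delta_i=\sigma_i/\sqrt p$.
> 2. Independently draw an integer $\nu_i\ge1$ with $P(\nu_i\ge k)=k^{-3}$. Set $N_i=4\nu_i^2$.
> 3. Apply $w_i$ for $pN_i$ samples.
> 4. For $j=1,\dots,p$, apply the probe $w_i+\delta_ie_j$ for $N_i$ samples, then $w_i$ for $N_i$ samples.
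> 5. For $0\le k\le N_i$, let the $j$th entry of $Y_k\in\mathbb R^p$ be $\hat J$ at the $k$th sample of probe $j$. Here $k=0$ denotes the sample just before the probe.
> 6. Set $g_i=(Y_{N_i}-Y_0)/\delta_i$. For $1\le k\le\nu_i$, add $(Y_k-Y_{N_i})/\delta_i$ to $\hat s_k$.
> 7. Set $w_{i+1}=w_i-\eta g_i$ and $\ell_i=\|w_{i+1}-w_i\|$.

*Remark 1.* A round lasts $3pN_i$ samples, and
$$EN_i=4\sum_{k\ge1}(2k-1)k^{-3}<8.4.$$
Its mean length therefore stays fixed as the accuracy improves. Step 1 lets the probes shrink, but slowly enough that earlier moves do not mask them.

Throughout, we write $\bar L=L+3K$ and $\Gamma=G+B/\sigma$.

**Theorem III.1.** *Let Assumptions 1–3 hold and let $K,G,B$ be transient constants for $H$. For any $\sigma>0$ and $0<\eta\le1/(2\bar L)$, Algorithm 1 satisfies*
$$\sum_{t=0}^\infty E\|\nabla\tilde\Phi(u_t)\|^2\le70\,pH\Big(\frac\Delta\eta+\bar L^2\sigma^2+\Gamma^2\Big).\tag{5}$$
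*Hence $\nabla\tilde\Phi(u_t)\to0$ almost surely. If $\beta e^{-\tau H}<1$, then also $y_{t+1}-h(u_t)\to0$ almost surely.*

Dividing (5) by $T$ bounds $\mathcal E_T$ for all horizons at once, with no persistent term. The next result gives two ways of choosing the parameters.

**Theorem III.2.** *Let Assumptions 1–3 hold.*

*(i) If $H$ is a settling time, $\eta=1/(8L)$ and $\sigma=\sqrt{\Delta/L}$, then for every $T\ge1$,*
$$\mathcal E_T\le2000\,pHL\Delta/T.$$

*(ii) Let $H$ have transient constants, and let $\eta,\sigma>0$ be arbitrary. In step 7, replace $\eta$ by $\eta_i=\eta/\sqrt{V_i}$, where $V_i=1+\sum_{j\le i}\|g_j\|^2$. For every $\rho\in(0,1)$, with probability at least $1-\rho$,*
$$\sum_{t=0}^\infty\|\nabla\tilde\Phi(u_t)\|^2\le C\,pH/\rho^3,$$
*where $C$ depends only on $\eta,\sigma,\bar L,\Gamma,\Delta$.*

*Remark 2.* If $\beta=1$, Lemma II.1 allows $H=1$, however slow the plant is. After a change of state coordinates, this covers every stable linear plant. On such plants, part (ii) gives the rate $\mathcal O(1/T)$ almost surely without knowledge of any constant of the plant or the cost.

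The gradient bounds above use the dynamics only through (3). They therefore also apply to infinite-dimensional systems that satisfy Definition 1, whose memory may fade only polynomially.

Part (i) is optimal up to a universal factor.

**Theorem III.3.** *Fix integers $p,H,T\ge1$, numbers $L,\Delta>0$, and any randomized controller. Let $w_1=0$ and $\Phi(u,y)=\frac L2\|u\|^2+y$. There is a linear plant with scalar output that satisfies Assumptions 1–3, has settling time $H$, and gives*
$$\mathcal E_T\ge10^{-5}L\Delta\min\{1,\,pH/T\}.$$

Thus, for $T\ge pH$, the minimax value of $\mathcal E_T$ over plants with settling time $H$ is $\Theta(pHL\Delta/T)$. The plants used in the proof have high order. When the order is low, a better bound is possible.

**Theorem III.4.** *Let Assumptions 1–3 hold, and suppose that $n$, $L$, $\Delta$ and bounds on the plant constants are known. There is a deterministic controller with*
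$$\sum_{t=0}^\infty\|\nabla\tilde\Phi(u_t)\|^2\le10L\Delta\big((2n+1)(p+1)+W\big),\qquad W=\Big\lceil\frac{2n\ln(6/\tau)+\ln(\kappa'p)}\tau\Big\rceil,$$
*where $\kappa'$ is polynomial in the plant constants, $L^{\pm1}$ and $\Delta^{\pm1}$.*

*Remark 3.* For fixed $n$, this replaces $p/\tau$ by $p+1/\tau$, up to logarithms that do not involve $\epsilon$. The controller uses probes exponentially small in $n$ and solves a nonconvex fitting problem. The theorem concerns the number of plant steps and makes no claim about computation or robustness.

## IV. Convergence and Performance Analysis

Let $a_{k,i}=\|s_k(w_i)-\hat s_k\|$ be the error of the $k$th stored coefficient at the start of round $i$. Define
$$\zeta_{k,i}=2\sum_{l\ge4k^2}l\,a_{l,i}+\frac1{20k^4}\Big(2K\sigma_i+\frac B{\sigma i}\Big).$$
The quantities $w_i$, $\sigma_i$, $a_{k,i}$ and $\zeta_{k,i}$ are determined before $\nu_i$ is drawn. We will use the estimate
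$$\sum_{l\ge4k^2}l^{-3}\le\frac1{(4k^2)^3}+\frac1{2(4k^2)^2}\le\frac1{20k^4}.\tag{6}$$

### A. Instrumental results

The first lemma shows that a refreshed coefficient inherits errors only from coefficients at much longer lags.

**Lemma IV.1.** *In every round,*
$$\|g_i-\nabla\tilde\Phi(w_i)\|\le L\sigma_i/2+2\zeta_{1,i}.\tag{7}$$
*For $k\le\nu_i$, the updated coefficient $\hat s_k^+$ satisfies*
$$\|\hat s_k^+-s_k(w_i)\|\le2Kk^{-7}\sigma_i+2\zeta_{k,i}.\tag{8}$$

*Proof.* Write $\delta=\delta_i$, $N=N_i$ and $\tilde s_l=s_l(w_i)-\hat s_l$. Every input of the round is within $\delta$ of $w_i$. Definition 1 therefore gives
$$\hat J_m=\tilde\Phi(\bar u_m)+\sum_l\langle\tilde s_l,D_{m+1-l}\rangle+R_m,\tag{9}$$
$$|R_m|\le K\sum_l l^{-7}\big(\|D_{m+1-l}\|^2+\delta\|D_{m+1-l}\|\big)+Bm^{-7}.$$

Call an increment *old* if it precedes the first probe of round $i$. We claim that an old increment $D$, at lag $l$ from a sample recorded in step 5, satisfies
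$$\|D\|\le l\sigma_i/p=l\delta/\sqrt p.\tag{10}$$
Suppose that $D\ne0$ occurs in round $i'\le i$. By step 1, $\|D\|\le\sigma_{i'}\le(i-i'+1)\sigma_i$. Step 3 lasts at least $4p$ samples and a full round at least $12p$, so $l\ge p(i-i'+1)$. This proves (10).

Fix $k\in\{0,\dots,N\}$. The $p$ samples forming $Y_k$ are spaced $2N$ apart. For a fixed lag $l$, the nonzero increments seen from these samples are thus either old or of the form $\pm\delta e_j$ with distinct $j$. The errors in (9) contribute to $Y_k$ as follows, in Euclidean norm.

- The linear terms of lag $l$ contribute at most $\delta a_{l,i}+l\delta a_{l,i}\le2l\delta a_{l,i}$.
- The remainders of lag $l$ contribute at most $2\sqrt pKl^{-5}\delta^2=2K\sigma_i\delta l^{-5}$, because each increment at that lag has norm at most $l\delta$.
- The term in $B$ contributes at most $\delta B/(\sigma iN^5)$, because $m\ge\max\{pi,N\}$ and $\sigma_i\ge\sigma/i$.

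By (6), all lags $l\ge N$ and the term in $B$ together contribute at most $\delta\zeta_{k',i}$, for every $k'\le\nu_i$.

For $k=0$ and $k=N$, no nonzero increment has lag below $N$. Each exact forward difference of $\tilde\Phi$ is within $L\delta/2$ of the corresponding partial derivative, so (7) follows.

For $1\le k\le\nu_i$, the only nonzero increment with lag below $N$ is the start of the current probe, at lag $k$. It adds $\delta\tilde s_k$ to $Y_k$, with a remainder of norm at most $2Kk^{-7}\sigma_i\delta$. The steady-state costs cancel in $Y_k-Y_N$, which gives (8). ∎

**Lemma IV.2.** *With either stepsize rule, for every $I\ge1$,*
$$\sum_{i=1}^IE\sigma_i^2\le2\sum_{i=0}^{I-1}E\ell_i^2<\infty,\tag{11}$$
$$\sum_{i=1}^IE\|g_i-\nabla\tilde\Phi(w_i)\|^2\le\bar L^2\sum_{i=0}^{I-1}E\ell_i^2+\frac{\Gamma^2}8.\tag{12}$$

*Proof.* The first inequality in (11) follows by summing $\sigma_i^2\le\sum_{j<i}\ell_j^2/(i-j)^2$.

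For a random sequence $(b_i)$, write $[b_i]_I=(\sum_{i=1}^IEb_i^2)^{1/2}$. Put
$$S_I=[\sigma_i]_I,\qquad\Lambda_I=\sup_kk^4[a_{k,i}]_I.$$
Minkowski's inequality and (6) give
$$[\zeta_{k,i}]_I\le\frac{\Lambda_I+KS_I+B/\sigma}{10k^4}.\tag{13}$$
We prove by induction that $S_I<\infty$ and
$$\Lambda_I\le\frac{13}2KS_I+\frac54G+\frac B{4\sigma}.\tag{14}$$
For $I=1$, we have $S_1=\sigma$ and $\Lambda_1\le G$.

Assume both statements for $I-1$. By (7), (13) and the Lipschitz continuity of $\nabla\tilde\Phi$, the vector $g_{I-1}$ has a finite second moment. Hence $E\ell_{I-1}^2$ and $S_I$ are finite.

Fix $k$. Let $\pi_k=k^{-3}$ and $X=[a_{k,i}]_I$. Let $Z$ be the $[\cdot]_{I-1}$ norm of the right side of (8), and let $X_+$ be the $[\cdot]_{I-1}$ norm of the error $\|\hat s_k-s_k(w_i)\|$ just after step 6. The coefficient is refreshed with probability $\pi_k$, independently of the past, so
$$X_+^2\le(1-\pi_k)[a_{k,i}]_{I-1}^2+\pi_kZ^2.$$
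The move in step 7 adds at most $Kk^{-7}\ell_i\le Kk^{-7}\sigma_{i+1}$ to this error. With $U=Kk^{-7}S_I$, it follows that
$$X^2\le a_{k,1}^2+(X_++U)^2<\infty.$$
If $X\ge Z$, then $X_+\le X$, and the last two displays imply
$$\pi_kX^2\le\pi_kZ^2+a_{k,1}^2+2XU+U^2.$$
Solving this quadratic inequality gives
$$X\le Z+(a_{k,1}+3U)/\pi_k\le Z+(G+3KS_I)k^{-4}.$$
The same bound is trivial if $X<Z$. Estimating $Z$ by (13), we obtain
$$\Lambda_I\le\frac15\Lambda_{I-1}+\frac{26}5KS_I+G+\frac B{5\sigma}.$$
Since $S_{I-1}\le S_I$, this proves (14).

Finally, (7), (13) and (14) give
$$\big[\|g_i-\nabla\tilde\Phi(w_i)\|\big]_I\le\bar LS_I/2+\Gamma/4.$$
Squaring and using (11) proves (12). ∎

For the lower bound we need a fact about the backward shift $\mathsf S(v_0,v_1,\dots)=(v_1,v_2,\dots)$ on square-summable sequences in $\mathbb R^p$. Its proof uses the Poisson kernel of a contraction, a classical device [15].

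**Lemma IV.3.** *Let $\mathcal V$ be a finite-dimensional, $\mathsf S$-invariant space of finitely supported sequences, with orthogonal projection $\Pi$. For $r\in(0,1)$, let $\psi_j=\sqrt{1-r^2}\,(r^ke_j)_{k\ge0}$. Then*
$$\sum_{j=1}^p\|\Pi\psi_j\|^2\le(1-r^2)\dim\mathcal V.$$

*Proof.* The restriction $A$ of $\mathsf S$ to $\mathcal V$ is nilpotent. For $v\in\mathcal V$, put $b=(I-rA)^{-1}v$, so that $b_0=\sum_kr^kv_k$. Then
$$\frac{\sum_j\langle v,\psi_j\rangle^2}{1-r^2}=\|b_0\|^2=\|b\|^2-\|Ab\|^2\le\|b\|^2-r^2\|Ab\|^2=\langle v,2b-v\rangle.$$
Sum over an orthonormal basis of $\mathcal V$. The right side becomes $2\operatorname{tr}(I-rA)^{-1}-\dim\mathcal V$, which equals $\dim\mathcal V$ by nilpotency. ∎

### B. Proof of Theorems III.1–III.2

For any stepsize $\eta_i$, smoothness gives
$$\tilde\Phi(w_{i+1})\le\tilde\Phi(w_i)-\frac{\eta_i}2\Big(\|\nabla\tilde\Phi(w_i)\|^2+(1-L\eta_i)\|g_i\|^2-\|g_i-\nabla\tilde\Phi(w_i)\|^2\Big).\tag{15}$$
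Take $\eta_i=\eta\le1/(2\bar L)$, and put
$$\mathcal G=\sum_{i\le I}E\|\nabla\tilde\Phi(w_i)\|^2,\qquad\hat{\mathcal G}=\sum_{i\le I}E\|g_i\|^2.$$
Sum (15) and apply (12), with $\ell_0=\sigma$ and $\ell_i=\eta\|g_i\|$. Since $1-L\eta-\bar L^2\eta^2\ge1/4$,
$$\mathcal G+\hat{\mathcal G}/4\le2\Delta/\eta+\bar L^2\sigma^2+\Gamma^2/8.\tag{16}$$

Round $i$ spends $2pHN_i$ plant steps at $w_i$ and $pHN_i$ steps within $\sigma_i$ of it. Its contribution to $\sum_t\|\nabla\tilde\Phi(u_t)\|^2$ is therefore at most $pHN_iQ_i$, where
$$Q_i=4\|\nabla\tilde\Phi(w_i)\|^2+2L^2\sigma_i^2$$
is independent of $N_i$. By (11) and (16),
$$\sum_{i\le I}EQ_i\le4\mathcal G+\hat{\mathcal G}+4L^2\sigma^2\le8\Delta/\eta+8\bar L^2\sigma^2+\Gamma^2/2.$$
Using $EN_i<8.4$ and letting $I\to\infty$ proves (5).

The same estimates show that $\sigma_i\to0$, and hence $D_m\to0$, almost surely. The deviation $\xi_m=x_{mH}-x_{\rm ss}(\bar u_m)$ obeys
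$$\|\xi_m\|\le\beta e^{-\tau H}\big(\|\xi_{m-1}\|+M_x\|D_m\|\big).\tag{17}$$
It tends to zero when $\beta e^{-\tau H}<1$. Within sample $m$, the deviation is at most $\beta(\|\xi_{m-1}\|+M_x\|D_m\|)$. Thus $y_{t+1}-h(u_t)\to0$, which completes the proof of Theorem III.1.

In Theorem III.2(i), we have $\bar L=4L$ and $\Gamma=2\sqrt{L\Delta}$. The right side of (5) equals $1960\,pHL\Delta$.

For part (ii), the stepsize rule gives
$$\sum_{i=1}^I\ell_i^2\le\eta^2\ln V_I,\qquad\sum_{i=1}^I\eta_i\|g_i\|^2\ge\eta\big(\sqrt{V_I}-1\big).$$
Sum (15), and use $\eta_i\le\eta$ and (12), to obtain
$$E\sqrt{V_I}\le1+2\Delta/\eta+\bar L^2\sigma^2+\Gamma^2/8+(\bar L\eta+\bar L^2\eta^2)\,E\ln V_I.$$
The left side is finite, and $E\ln V_I\le2\ln E\sqrt{V_I}$. Both expectations are therefore bounded uniformly in $I$. Lemma IV.2 then gives $E(\sum_iQ_i)^{1/2}\le C_0$, with $C_0$ depending only on $\eta,\sigma,\bar L,\Gamma,\Delta$.

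Put $b=(2C_0/\rho)^2$, so that $P(\sum_iQ_i>b)\le\rho/2$. Since $N_i$ is independent of $Q_1,\dots,Q_i$,
$$E\sum_iN_iQ_i\mathbf 1\{Q_1+\dots+Q_i\le b\}\le8.4\,b.$$
By Markov's inequality, $\sum_iN_iQ_i\le17b/\rho$ with probability at least $1-\rho$. ∎

### C. Proof of Theorem III.3

We draw the plant at random. Put $r=e^{-7/H}$, $a^2=L\Delta/24$ and $t_*=\lfloor pH/28\rfloor$. For independent $Z_k\sim\mathcal N(0,I_p/p)$, set
$$b_k=a\sqrt{1-r^2}\,r^kZ_k,\qquad g=\sum_{k\ge0}b_k.$$
Consider the shift register, initially at rest, with output
$$y_{t+1}=\sum_{k<t_*}\langle b_k,u_{t-k}\rangle+\Big\langle\sum_{k\ge t_*}b_k,\,u_{t-t_*}\Big\rangle,$$
where $u_s=0$ for $s<0$. This is a stable, finite-dimensional linear plant, and $\tilde\Phi(u)=\frac L2\|u\|^2+\langle g,u\rangle$.

The initial gap is $\|g\|^2/(2L)$. Relation (3) holds with $K=B=0$, where $s_k=-\sum_{l\ge kH}b_l$ if $kH\le t_*$ and $s_k=0$ otherwise. Call the plant *admissible* if $\|g\|^2\le2L\Delta$ and $\|s_k\|\le\sqrt{L\Delta}\,k^{-7}$ for all $k$. An admissible plant meets all the hypotheses. Since $E\|g\|^2=a^2$ and $E\|s_k\|^2\le a^2e^{-14k}$,
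$$P(\text{not admissible})\le\frac1{24}\Big(\frac12+\sum_{k\ge1}(ke^{-k})^{14}\Big)\le\frac1{24}.$$

Fix the controller's seed and a time $t\le t_*$. The measurements available for choosing $u_t$ are equivalent to the numbers $\langle Z,U_s\rangle$, $s<t$, where $Z=(Z_k)_{k\ge0}$ and
$$U_s=(u_s,\,ru_{s-1},\,r^2u_{s-2},\dots).$$
We have $\mathsf SU_s=rU_{s-1}$ and $\mathsf SU_0=0$. Lemma IV.3 thus applies to the span of $U_0,\dots,U_{t-1}$. Let $\Pi$ be the projection onto this span.

Each $U_s$ is determined by earlier measurements. Conditioning on one measurement at a time shows that $Z$ remains Gaussian, with covariance $(I-\Pi)/p$. The $j$th entry of $g$ is $a\langle Z,\psi_j\rangle$, and the $\psi_j$ are orthonormal. Hence $\nabla\tilde\Phi(u_t)=Lu_t+g$ is conditionally Gaussian, and its covariance has trace at least
$$\frac{a^2}p\big(p-(1-r^2)t\big)\ge\frac{a^2}p\Big(p-\frac{14t}H\Big)\ge\frac{a^2}2.$$

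Every Gaussian vector $Y$ satisfies $E\|Y\|^4\le3(E\|Y\|^2)^2$. The Paley–Zygmund inequality therefore gives $P(\|\nabla\tilde\Phi(u_t)\|^2\ge a^2/4)\ge1/12$. Consequently,
$$E\big[\|\nabla\tilde\Phi(u_t)\|^2\,\mathbf 1\{\text{admissible}\}\big]\ge a^2/96=L\Delta/2304.$$
This holds for at least $\min\{T,pH/28\}$ times $t<T$. Summing over them shows that some admissible plant satisfies the claimed bound. ∎

### D. Proof of Theorem III.4

Here $C$ denotes constants polynomial in the plant constants, $L^{\pm1}$ and $\Delta^{\pm1}$. Put
$$N=(2n+1)(p+1),\qquad\sigma_1=\sqrt{\Delta/L},\qquad\lambda=\frac{(\tau/6)^{2n}}{C_1\sqrt p},$$
where $C_1\ge1$ is a sufficiently large constant of this kind.

In round $i$, hold $w_i$ for $W$ steps. Then run a test of $N$ steps, with inputs $w_i+\delta_iv_t$, $0\le t<N$, and $\delta_i=\lambda\sigma_i$. Here $v_t=e_j$ at $t=j(2n+1)$, $1\le j\le p$, and $v_t=0$ otherwise. Compute $g_i$ as described below, and set
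$$w_{i+1}=w_i-\frac{g_i}{2L},\qquad\sigma_{i+1}=\frac{\sigma_i}2+\|w_{i+1}-w_i\|.$$
We prove by induction that $\sigma_i\le4\sigma_1$ and that each test starts within $\delta_i$ of $x_{\rm ss}(w_i)$.

*The data of one test.* Let $A$ and $A_u$ be the Jacobians of $f$ in $x$ and $u$ at this equilibrium. The Appendix shows that $\|A^k\|\le\beta e^{-\tau k}$ and $\|A_u\|\le C$. The state deviation $\chi_t$ satisfies
$$\|\chi_{t+1}-A\chi_t-\delta_iA_uv_t\|\le C(\|\chi_t\|^2+\delta_i^2).$$
For large $C_1$, the amplitude $\delta_i\le4\lambda\sigma_1$ is small enough that variation of constants and induction on $t$ give $\|\chi_t\|\le C\delta_i$. The measured costs therefore differ from those of the linearized plant and cost by at most $C\delta_i^2$.

Let $Y_t$ be the measured cost divided by $\delta_i$, let $q$ be the unit delay, and put $a(q)=\det(I-qA)$. This polynomial belongs to the set $\mathcal P$ of real polynomials $\prod_{j=1}^n(1-\omega_jq)$ with $|\omega_j|\le e^{-\tau}$. For each member of $\mathcal P$, the absolute values of the coefficients sum to at most $2^n$, and the value at $1$ is at least $(\tau/2)^n$.

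By the Cayley–Hamilton theorem, there are a vector polynomial $b$ of degree at most $n$ and a scalar $c_0$ such that
$$|a(q)Y_t-b(q)^\top v_t-c_0|\le\varepsilon_i:=C2^n\delta_i,\qquad n\le t<N.\tag{18}$$
Here $b/a$ is the transfer function of the linearization, so $b(1)/a(1)=\nabla\tilde\Phi(w_i)$.

*The gradient estimate.* The controller picks any $\hat a\in\mathcal P$, $\hat b$ of degree at most $n$, and $\hat c_0$ that satisfy (18). It sets $g_i=\hat b(1)/\hat a(1)$.

The polynomial $F=a\hat b-\hat ab$ has degree at most $2n$. Apply $\hat a(q)$ to the true residual in (18), apply $a(q)$ to the fitted residual, and subtract. For some scalar $c_1$,
$$|F(q)^\top v_t+c_1|\le2^{n+1}\varepsilon_i,\qquad2n\le t<N.$$
The time $t=2n$ bounds $|c_1|$. The later times isolate the entries of the coefficients of $F$ one by one, so each is at most $2^{n+2}\varepsilon_i$ in absolute value. For large $C_1$,
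$$\|g_i-\nabla\tilde\Phi(w_i)\|=\frac{\|F(1)\|}{a(1)\hat a(1)}\le C\sqrt p\,(6/\tau)^{2n}\delta_i\le L\sigma_i/4.$$

*Closing the induction.* Suppose that the induction hypothesis holds through round $I$, and define $\mathcal G,\hat{\mathcal G}$ as in Section IV-B. The recursion for $\sigma_i$ and (15) give
$$\sum_{i\le I+1}\sigma_i^2\le4\sigma_1^2+\frac{\hat{\mathcal G}}{L^2},\qquad\mathcal G+\frac{\hat{\mathcal G}}2\le4L\Delta+\frac{4L\Delta+\hat{\mathcal G}}{16}.$$
Thus $\mathcal G\le4.25L\Delta$, $\hat{\mathcal G}\le10L\Delta$, and $\sum_{i\le I+1}\sigma_i^2\le14\sigma_1^2$. In particular, $\sigma_{I+1}\le4\sigma_1$.

After the move, the state is within $C\delta_I+M_x\|w_{I+1}-w_I\|\le C\sigma_{I+1}$ of the new equilibrium. The initial deviation is likewise at most $C\sigma_1$. For large $\kappa'$ we have $C\beta e^{-\tau W}\le\lambda$, which proves both the base case and the induction step.

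Summing over all plant steps gives at most
$$(N+W)\sum_i\big(2\|\nabla\tilde\Phi(w_i)\|^2+2L^2\delta_i^2\big)\le(N+W)(8.5+28\lambda^2)L\Delta\le10(N+W)L\Delta.\qquad∎$$

## V. Conclusions

On smooth stable plants, two-point feedback optimization can converge at the rate $\mathcal O(1/T)$ with no error floor and no uniform bound on the transient. For the time-averaged criterion of [1], the minimax rate is $\Theta(pHL\Delta/T)$ when $T\ge pH$.

The results assume exact cost measurements and a constant disturbance, and we have not tested the controllers numerically. Theorem III.3 concerns the time average, and does not give a matching bound on the time needed to visit a single nearly stationary input. That question, the optimal dependence on the order $n$, and the smallest exponent that can replace $7$ in Definition 1 are not settled here.

## Appendix

### A. First-order expansion of the transient

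We prove Lemma II.1. The letter $C$ denotes constants polynomial in the plant constants and independent of $H$.

*Linearization at an equilibrium.* Let $A(u)$ and $A_u(u)$ be the Jacobians of $f$ in $x$ and $u$ at $(x_{\rm ss}(u),u)$. Both are $C$-Lipschitz in $u$. Letting the initial state tend to the equilibrium in Assumption 1 gives $\|A(u)^k\|\le\beta e^{-\tau k}$. A geometric series and a telescoping sum then give
$$\|(I-A(u))^{-1}\|\le C,\qquad\|A(u)^k-A(u')^k\|\le Cke^{-\tau k}\|u-u'\|.\tag{19}$$

By the implicit function theorem, $x_{\rm ss}$ has Jacobian $X=(I-A)^{-1}A_u$. Since $\|X\|\le M_x$, we have $\|A_u\|\le C$. The identity
$$(I-A(u))\big(X(u)-X(u')\big)=\big(A(u)-A(u')\big)X(u')+A_u(u)-A_u(u')$$
shows that $X$ is $C$-Lipschitz.

Under a constant input $u$, the deviation $\chi_k=x_k-x_{\rm ss}(u)$ satisfies $\|\chi_{k+1}-A(u)\chi_k\|\le Ce^{-2\tau k}\|\chi_0\|^2$. Variation of constants yields
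$$\|\chi_H-A(u)^H\chi_0\|\le C\theta\|\chi_0\|^2.\tag{20}$$

The vector $\gamma(u)=\nabla_xc(u,x_{\rm ss}(u))$ is $C$-Lipschitz and has norm at most $M_\Phi M_z$. Define
$$s_k(u)=-\big(A(u)^{kH}X(u)\big)^\top\gamma(u).$$
Then $\|s_k(u)\|\le C\theta^k$, and $s_k$ is $CkH\theta^k$-Lipschitz by (19).

*The remainder.* Fix a sample $M$, and put $u=\bar u_M$ and $\lambda=\theta^{1/3}$. Let $\xi_m$ be as in (17). Put $\alpha_1=\|D_1\|+\|\xi_0\|$ and $\alpha_m=\|D_m\|$ for $m\ge2$, and define
$$b=\sum_{m=1}^M\lambda^{M-m}\alpha_m.$$
By (17), for $m\le M$ each of $\|\xi_{m-1}\|$, $\|D_m\|$ and $\|\bar u_m-u\|$ is at most $C\lambda^{-(M-m)}b$.

Sample $m$ starts with deviation $\xi_{m-1}+x_{\rm ss}(\bar u_{m-1})-x_{\rm ss}(\bar u_m)$. Apply (20), then use (19) and the Lipschitz continuity of $X$ to evaluate all Jacobians at $u$. This gives
$$\xi_m=A(u)^H\big(\xi_{m-1}-X(u)D_m\big)+r_m,\qquad\|r_m\|\le CH\theta\lambda^{-2(M-m)}b^2.$$
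Unrolling this recursion, with $\|A(u)^H\|\le\lambda^3$, we obtain
$$\Big\|\xi_M+\sum_{k=1}^MA(u)^{kH}X(u)D_{M+1-k}\Big\|\le\theta^M\|\xi_0\|+\frac{CH\theta b^2}{1-\lambda}.$$
Also,
$$|J_M-\tilde\Phi(u)-\langle\gamma(u),\xi_M\rangle|\le C\|\xi_M\|^2\le C\theta^2b^2.$$
By Cauchy–Schwarz, $b^2\le(1-\lambda)^{-1}\sum_k\lambda^{k-1}\alpha_{M+1-k}^2$. The left side of (3) at sample $M$ is therefore at most
$$\frac{CH\theta}{(1-\lambda)^2}\Big(\sum_{k=1}^M\lambda^{k-1}\|D_{M+1-k}\|^2+\lambda^{M-1}\Big).$$
The bounds on $K,G,B$ follow from $k^8\lambda^{k-1}\le C(1-\lambda)^{-8}$ and $1-\lambda\ge(1-\theta)/3$.

Finally, $H\theta\le(\beta/\tau)e^{-\tau H/2}$. Condition (4) thus gives $\theta\le1/2$ and $K,G,B\le\min\{L,\Delta\}$, so $H$ is a settling time. ∎
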